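# Near-Minimax Bellman Regression for Nonlinear Systems with Known Gaussian Noise and Gaussian Coverage via Synthetic Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free policy gradient methods obtain their updates from a Bellman regression whose regressor is observed with noise. This paper studies that regression for arbitrary unknown nonlinear dynamics, where ordinary instruments may not exist. We assume bounded features, additive Gaussian noise with known covariance, and a next-state law bounded by $C$ times the Gaussian sampling law. The errors-in-variables bias is addressed by building an instrument out of the observed next state. For fixed $C\ge2$ and informativity level $\alpha$, the minimax sample complexity at accuracy $\epsilon$ is $\epsilon^{-2}\exp\big(\Theta\big(\sqrt{\ln(1/\alpha)\ln(1/(\alpha\epsilon))}\big)\big)$, where the worst case ranges over all dimensions and noise levels. For discounted problems with finitely many inputs, realizable value functions, and concentrability from the sampling law, the same construction gives $\epsilon$-optimal policies from one dataset of size $\epsilon^{-2-o(1)}$ times the log-size of the value class.

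## 1. Introduction

Model-free versions of the natural policy gradient (NPG) and the Gauss–Newton method (GNM) [Fazel et al. (2018)] can be implemented by fitting the Bellman equation to recorded transitions. The equation contains a conditional expectation, whereas each record contains one next state. Least squares is therefore biased. This is an errors-in-variables problem, known in reinforcement learning as the double sampling problem [Baird (1995)].

Song et al. (2025) study this difficulty for the linear quadratic regulator (LQR). They sample states from a Gaussian law, use the known noise covariance, and reuse one dataset for all updates. Their identifiability condition involves only the noise-free regressor, and they suggest that their primal–dual approach extends to other regressions. In the LQR, conditional expectations of quadratics remain quadratic, so the current features are good instruments [Bradtke and Barto (1996); Krauth et al. (2019)]. Nonlinear systems have no such closure property. This raises the question of whether an informative noise-free regressor still suffices, and at what cost.

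Existing methods require more. Least-squares temporal difference learning needs an invertible cross-moment between features and regressors [Amortila et al. (2026)]. Minimax methods need a function class that approximates the Bellman backups [Antos et al. (2008); Chen and Jiang (2019)]. Xie and Jiang (2021) need only realizability of the value function, but they bound every transition density by a multiple of the data density and use $\tilde{\mathcal O}(\epsilon^{-4})$ samples. In general Markov decision processes, realizability and ordinary concentrability do not give polynomial sample complexity [Foster et al. (2022); Jia et al. (2024)]. In statistics, the closest results known to us concern scalar Gaussian measurement-error models, where rates with factors $e^{c\sqrt{\ln N}}$ already appear [Taupin (2001); Matias and Taupin (2004)].

This work answers the question for bounded features and known Gaussian noise, under a coverage condition on the *marginal* law of the next state. No regularity or model class is assumed for the dynamics.

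- Theorem 1 gives an estimator whose sample size is $\epsilon^{-2-o(1)}$. It depends on the dimensions and the noise level only through the coverage and informativity constants.
- Theorem 2 shows that the factor beyond $\epsilon^{-2}$ is necessary, up to the constant in its exponent. Proposition 1 shows that the coverage condition cannot simply be dropped.
- Theorems 3 and 4 treat general value classes. Under concentrability from the Gaussian sampling law, realizability gives polynomial sample complexity without Bellman completeness.

The estimator combines Gaussian data fission [Leiner et al. (2025)] with extrapolation in the noise level [Cook and Stefanski (1994)]. Two further ingredients produce the rate. The split is very uneven, because the instrument needs much less accuracy than the regressor. Coverage also implies a smoothing inequality, Lemma 2, that has no dimension factor.

### Notation

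The Euclidean and induced norms are written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For a measure $\nu$, we set $\|g\|_\nu^2:=\int\|g\|^2d\nu$. Inequalities between measures hold on every measurable set. All functions are measurable, and operators act on vector-valued functions entrywise.

## 2. Problem Setting and Preliminaries

We consider the system
$$x_+=f(x,u)+w,\qquad w\sim\mathcal N(0,\Sigma_w),\tag{1}$$
where $x\in\mathbb R^{n_x}$, the map $f$ is unknown, and $w$ is independent of $(x,u)$. The dataset consists of $N$ independent triples $[x,u,x_+]$. In each triple, $x\sim\mathcal G:=\mathcal N(0,\Sigma_x)$ and $u$ is drawn from a fixed behavior policy. The matrices $\Sigma_x\succ\Sigma_w\succ0$ are known. We write $\nu$ for the law of $(x,u)$ and $Pg(x,u):=\mathbb E[g(x_+)\mid x,u]$.

Given known features $\phi(x,u),\psi(x)\in\mathbb R^d$ and a known stage cost $c$, the *Bellman regression* is
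$$\Gamma^\top\xi=c(x,u)\quad\nu\text{-a.s.},\qquad \Gamma:=\phi(x,u)-P\psi(x,u).\tag{2}$$
For example, if a policy $\pi$ has discounted action-value function $\phi^\top\xi$, then (2) holds with $\psi(x)=\gamma\sum_u\pi(u|x)\phi(x,u)$. The data reveal $\phi(x,u)-\psi(x_+)$, but not $\Gamma$. We normalize $\|\phi\|,\|\psi\|,\|\xi\|\le1$.

**Assumption 1 (Informativity).** $\mathbb E[\Gamma\Gamma^\top]\succeq\alpha I$ for a known $\alpha\in(0,1]$.

**Assumption 2 (Gaussian coverage).** The law of $x_+$ is at most $C\mathcal G$ for a known $C\ge1$.

Assumption 1 is an averaged form of the condition in Song et al. (2025). Assumption 2 averages over $(x,u)$, so individual transitions may have arbitrarily large density relative to $\mathcal G$. Examples are given in Section 6.

### 2.1 Gaussian Smoothing Operators

After a linear change of coordinates, $\Sigma_x=I$ and $\Sigma_w=I-R^2$, where $R$ is diagonal with entries in $(0,1)$. All upper bounds are derived in these coordinates. For $s\in[0,\infty]$, define
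$$T_sg(\mu):=\mathbb E\,g\big(R^s\mu+(I-R^{2s})^{1/2}z\big),\qquad z\sim\mathcal G.$$
We use the following classical properties of this Ornstein–Uhlenbeck semigroup.

- Each $T_s$ preserves $\mathcal G$ and is a contraction in both $\|\cdot\|_{\mathcal G}$ and the supremum norm.
- For $s>0$, it has a positive, continuous and symmetric kernel $k_s$ with respect to $\mathcal G$, and $\int k_s(\mu,y)k_t(y,\mu')\,\mathcal G(dy)=k_{s+t}(\mu,\mu')$.
- The Hermite polynomials form an orthogonal basis of $L^2(\mathcal G)$. The polynomial with multi-index $j$ has eigenvalue $e^{-s\lambda}$, where $\lambda=\sum_i j_i\ln(1/R_{ii})\ge0$.

With $\mu:=R^{-1}f(x,u)$, we have $Pg(x,u)=T_1g(\mu)$. The unknown law of $\mu$ is denoted by $\mathsf m$. It may be singular.

## 3. From Data to Instruments via Noise Splitting

Fix $s\in(0,1]$. From every observed next state we generate
$$y_1:=R^sx_++e_1,\qquad y_2:=R^{1/s}x_++e_2,\tag{3}$$
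where $(e_1,e_2)$ is fresh centered Gaussian noise with covariance
$$\begin{bmatrix}I-R^{2s}&-R^{s+1/s}(I-R^2)\\-R^{s+1/s}(I-R^2)&I-R^{2/s}\end{bmatrix}.\tag{4}$$
We write $s_1:=s$ and $s_2:=1/s$.

**Lemma 1.** The matrix (4) is positive semidefinite. Given $(x,u)$, the vectors $y_1$ and $y_2$ are independent, and $\mathbb E[g(y_i)\mid x,u]=T_{1+s_i}g(\mu)$. Under Assumption 2, the law of each $y_i$ is at most $C\mathcal G$.

*Proof.* In a coordinate with $R_{jj}^2=e^{-t}$, positive semidefiniteness follows from
$$(e^{st}-1)(e^{t/s}-1)\ge t^2\ge(1-e^{-t})^2.$$
Given $(x,u)$, the pair is jointly Gaussian with means $R^{1+s_i}\mu$, covariances $I-R^{2+2s_i}$, and zero cross-covariance. Finally, the transition from $x_+$ to $y_i$ preserves $\mathcal G$. ∎

Independence is obtained at the price of extra smoothing, which must be undone. The resulting error is measured under the unknown law $\mathsf m$. The next lemma shows that half of the smoothing in $T_1$ is enough to pass from $\mathsf m$ to $\mathcal G$. The other half remains available to damp the error.

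**Lemma 2.** Under Assumption 2, $\|T_{1/2}g\|_{\mathsf m}\le\sqrt C\,\|g\|_{\mathcal G}$ for every $g\in L^2(\mathcal G)$.

*Proof.* The density of $x_+$ with respect to $\mathcal G$ is $q(y)=\int k_1(\mu,y)\,\mathsf m(d\mu)$. It is at most $C$ almost everywhere. By Fatou's lemma and continuity of $k_1$, it is at most $C$ everywhere, including on the support of $\mathsf m$.

We now apply the Schur test. For bounded $h\ge0$, the inequality $2h(\mu)h(\mu')\le h(\mu)^2+h(\mu')^2$ and the symmetry of $k_1$ give
$$\Big\|\int k_{1/2}(\mu,\cdot)h(\mu)\,\mathsf m(d\mu)\Big\|_{\mathcal G}^2=\iint k_1(\mu,\mu')h(\mu)h(\mu')\,d\mathsf m\,d\mathsf m\le\int h^2q\,d\mathsf m\le C\|h\|_{\mathsf m}^2.$$
By Cauchy–Schwarz, $\int h\,T_{1/2}\|g\|\,d\mathsf m\le\sqrt C\|h\|_{\mathsf m}\|g\|_{\mathcal G}$. Taking the supremum over $\|h\|_{\mathsf m}\le1$ proves the claim. ∎

An *$(r,\tau)$-filter* is an operator $\mathcal D$ that multiplies each Hermite polynomial by a number $m(\lambda)$, where $m$ is bounded and
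$$\sup_{\lambda\ge0}\;e^{-\lambda/2}\,\big|1-e^{-r\lambda}m(\lambda)\big|\le\tau.\tag{5}$$

**Lemma 3.** For every $r>0$ and $\tau\in(0,1)$ there exist:

1. a *spectral* $(r,\tau)$-filter with norm at most $\tau^{-2r}$ on $L^2(\mathcal G)$;
2. an *averaging* $(r,\tau)$-filter with norm at most $\tau^{-4.5\max\{\sqrt r,\,r\}}$, both on $L^2(\mathcal G)$ and in the supremum norm.

Both depend only on $r$, $\tau$ and $R$.

The proof of Lemma 3 is given in Appendix A.1. If $\mathcal D_i$ is an $(s_i,\tau_i)$-filter, applying Lemma 2 to $T_{1/2}(T_{s_i}\mathcal D_i-I)g$ and using (5) yields
$$\big\|\mathbb E[\mathcal D_ig(y_i)\mid x,u]-Pg\big\|_\nu\le\sqrt C\,\tau_i\,\|g\|_{\mathcal G}.\tag{6}$$
One transition therefore supplies two conditionally independent, nearly unbiased evaluations of $P$.

## 4. Instrumental-Variable Estimation

We build an accurate regressor from the lightly perturbed copy $y_1$. A coarse instrument is built from the heavily perturbed copy $y_2$.

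> **Algorithm 1: Regression with synthetic instruments**
>
> **Input:** the dataset, $\alpha$, $C$, and $\epsilon\in(0,1]$.
>
> 1. Set $\ell:=\ln\frac{20\sqrt C}{\alpha}$, $L:=\ln\frac{20\sqrt C}{\alpha\epsilon}$ and $s:=\sqrt{\ell/L}$.
> 2. Take a spectral $(s,e^{-L})$-filter $\mathcal D_1$ and an averaging $(1/s,e^{-\ell})$-filter $\mathcal D_2$.
> 3. Split each triple by (3). Form $X:=\phi(x,u)-\mathcal D_1\psi(y_1)$ and $Z:=\phi(x,u)-\mathcal D_2\psi(y_2)$.
> 4. Return $\hat\xi:=\big(\sum_kZ^{(k)}X^{(k)\top}\big)^{\dagger}\sum_kZ^{(k)}c^{(k)}$, where $k$ indexes the triples and $\dagger$ is the pseudoinverse.

### 4.1 Estimation Error Analysis

**Theorem 1.** Consider (1)–(2) under Assumptions 1 and 2, and let $\delta\in(0,1)$. If
$$N\ge\frac{512\,C}{\delta\,\alpha^2\epsilon^2}\,\exp\big(13\sqrt{\ell L}\big),\tag{7}$$
then Algorithm 1 satisfies $\|\hat\xi-\xi\|\le\epsilon$ with probability at least $1-\delta$.

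The proof of Theorem 1 is provided in Appendix A.2. The accuracy required of the instrument does not depend on $\epsilon$. The two filters therefore cost $e^{\mathcal O(sL)}$ and $e^{\mathcal O(\ell/s)}$, and the choice of $s$ balances them.

**Remark 1.** The usual median device replaces $1/\delta$ by $\mathcal O(\ln(1/\delta))$. Run the algorithm on $\mathcal O(\ln(1/\delta))$ blocks, each with failure probability $1/4$. Return an estimate within $2\epsilon$ of more than half of the estimates. Its error is at most $3\epsilon$ with probability at least $1-\delta$.

### 4.2 Lower Bounds on the Sample Complexity

The last factor in (7) cannot be removed by any estimator.

**Theorem 2.** Let $\alpha\le1/100$ and $\epsilon\le1/30$. There is a family of problems (1)–(2), differing only in $f$ and $\xi$, that satisfies Assumptions 1 and 2 with
$$n_x=1,\quad d=2,\quad C=2,\quad\Sigma_w=1,\quad\Sigma_x=\mathcal O\big(\ln\tfrac1{\alpha\epsilon}\big).$$
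Any estimator that achieves $\|\hat\xi-\xi\|\le\epsilon$ with probability at least $3/4$ on every member needs
$$N\ge\frac{1}{45000\,\alpha^2\epsilon^2}\exp\left(2\sqrt{\ln\frac1{5\alpha}\,\ln\frac1{45\alpha\epsilon^2}}\right).\tag{8}$$

The proof of Theorem 2 is provided in Appendix A.3. Let $N^*(\alpha,\epsilon,C)$ be the smallest sample size at which accuracy $\epsilon$ is attainable with probability $3/4$ on all problems (1)–(2) satisfying Assumptions 1 and 2. Here the dimensions, features and covariances are arbitrary. Comparing (7) with (8) gives the following result.

**Corollary 1.** For fixed $C\ge2$, uniformly over $\alpha\le1/100$ and $\epsilon\le1/30$,
$$N^*(\alpha,\epsilon,C)=\epsilon^{-2}\exp\left(\Theta\left(\sqrt{\ln\tfrac1\alpha\,\ln\tfrac1{\alpha\epsilon}}\right)\right).$$

For fixed $\alpha$ and $C$, every exponent above two is thus attainable on this nonlinear class, while $\mathcal O(\epsilon^{-2})$ is not. The next result explains the role of coverage.

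**Proposition 1.** Without Assumption 2, no sample size independent of $n_x$ guarantees accuracy $1/2$ with probability $3/4$, even for $d=2$ and $\alpha=1/500$.

The proof is given in Appendix A.4.

## 5. Convergence of the NPG and GNM Methods

We now consider a finite input set $U$, a known cost $c\in[0,1]$, and a discount factor $\gamma\in(0,1)$. Set $H:=1/(1-\gamma)$. The objective is
$$J(\pi):=\mathbb E^\pi\sum_{t\ge0}\gamma^tc(x_t,u_t),\qquad x_0\sim\mathcal G,$$
with optimal value $J^*$. The action-value functions are denoted by $Q^\pi$ and $Q^*$.

**Assumption 3 (Concentrability).** Starting from $x_0\sim\mathcal G$, the law of $(x_t,u_t)$ is at most $C\nu$ for every $t$ and every randomized, possibly nonstationary, policy.

This is the condition used by Foster et al. (2022), with the initial law taken to be the sampling law. It implies Assumption 2, by taking $t=1$ and the behavior policy.

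Let $\mathcal Q$ be a finite class of functions $\mathbb R^{n_x}\times U\to[0,H]$, such as a net of a parametric class. We use the known distance
$$\rho(Q,Q'):=\big\|\max_u|Q(\cdot,u)-Q'(\cdot,u)|\big\|_{\mathcal G}.$$
A *target* $\pi$ is either a stationary policy or the symbol $*$. For a policy, let $V_Q(x):=\sum_u\pi(u|x)Q(x,u)$. For $\pi=*$, let $V_Q(x):=\min_uQ(x,u)$. In both cases the residual $r_Q:=Q-c-\gamma PV_Q$ vanishes at $Q=Q^\pi$.

The following min–max procedure compares candidates in pairs, as in Xie and Jiang (2021), using one synthetic instrument per pair.

> **Algorithm 2: Min–max estimation with synthetic instruments**
>
> **Input:** the dataset, $\mathcal Q$, $C$, a target $\pi$, and $\epsilon_0\in(0,1]$.
>
> 1. Set $\ell_0:=\ln(8CH)$, $L_0:=\ln(18C^2H^3/\epsilon_0)$ and $s:=(\ell_0/L_0)^{2/3}$.
> 2. Take an averaging $(s,e^{-L_0})$-filter $\mathcal D_1$ and an averaging $(1/s,e^{-\ell_0})$-filter $\mathcal D_2$. Split each triple by (3), keeping the same split in all later calls.
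> 3. Let $S(Q,Q')$ be the sample mean of $X_QZ_{Q,Q'}$, where
> $$X_Q:=(Q-c)(x,u)-\gamma\mathcal D_1V_Q(y_1),$$
> $$Z_{Q,Q'}:=(Q-Q')(x,u)-\gamma\mathcal D_2(V_Q-V_{Q'})(y_2).$$
> 4. With $\max\emptyset=-\infty$, return
> $$\hat Q\in\arg\min_{Q\in\mathcal Q}\ \max_{Q'\in\mathcal Q:\ \rho(Q,Q')>\epsilon_0}\frac{S(Q,Q')}{\rho(Q,Q')^2}.$$

**Theorem 3.** Consider (1) under Assumption 3. Suppose that a fixed target $\pi$ is realizable in the sense that
$$\min_{Q\in\mathcal Q}\rho(Q,Q^\pi)\le\frac{\epsilon_0}{36C^2H^2}.\tag{9}$$
Define
$$N_0:=850\,C^3H^6\,\epsilon_0^{-2}\exp\big(18\,\ell_0^{1/3}L_0^{2/3}\big).$$
If $N\ge N_0\ln(4|\mathcal Q|/\delta)$, then $\rho(\hat Q,Q^\pi)\le2\epsilon_0$ with probability at least $1-\delta$.

The proof of Theorem 3 is provided in Appendix A.5. No separate informativity condition is needed, because Assumption 3 implies one.

We now use this estimator in the policy updates. By GNM we mean policy iteration, with which it coincides in the LQR at step size $1/2$. For NPG we use growing step sizes, in the spirit of Johnson et al. (2023).

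> **Algorithm 3: Model-free NPG/GNM**
>
> Collect one dataset and let $\pi_0$ be uniform on $U$. For $i=0,\dots,n-1$:
>
> 1. Obtain $\hat Q_i$ from Algorithm 2 with target $\pi_i$.
> 2. For GNM, let $\pi_{i+1}$ be greedy for $\hat Q_i$, with a fixed tie-breaking rule.
> 3. For NPG, set $\pi_{i+1}(u|x)\propto\pi_i(u|x)e^{-\eta_i\hat Q_i(x,u)}$, where $\eta_i:=\big(1+\ln|U|+H\sum_{j<i}\eta_j\big)/\epsilon_0$.

**Theorem 4.** Consider (1) under Assumption 3. Given $\epsilon\in(0,1]$, set $\epsilon_0:=\epsilon/(10H^2\sqrt C)$ and $n:=\lceil H\ln(2H/\epsilon)\rceil$.

1. Suppose (9) holds for every stationary policy and $N\ge N_0\ln(4n|\mathcal Q|^n/\delta)$. Then each version of Algorithm 3 satisfies $J(\pi_n)-J^*\le\epsilon$ with probability at least $1-\delta$.
2. Suppose (9) holds for the target $*$ and $N\ge N_0\ln(4|\mathcal Q|/\delta)$. Then the greedy policy $\hat\pi$ for the output of Algorithm 2 with that target satisfies $J(\hat\pi)-J^*\le\epsilon$ with probability at least $1-\delta$.

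The proof of Theorem 4 is provided in Appendix A.6. Since $\ell_0\le L_0$, both sample sizes are polynomial in $C$, $H$, $1/\epsilon$ and $\ln(|\mathcal Q|/\delta)$. For fixed $C$ and $H$, they are at most $\epsilon^{-2-o(1)}\ln(4|\mathcal Q|/\delta)$.

## 6. Examples

The constant $C$ can be exponentially large in $n_x$, or infinite. The following systems show that it can also be independent of $n_x$.

*Linear systems.* Let $f=Ax+Bu$, with $u\sim\mathcal N(0,\Sigma_u)$ independent of $x$. If $\Sigma_x=A\Sigma_xA^\top+B\Sigma_uB^\top+\Sigma_w$, then Assumption 2 holds with $C=1$.

*Damped conservative systems.* In the coordinates of Section 2.1, let $f(x,u)=R\Phi_u(x)$, with $u$ independent of $x$. Suppose each $\Phi_u$ preserves $\mathcal G$, as does any flow that preserves volume and the norm. Then Assumption 2 holds with $C=1$, however irregular the maps $\Phi_u$ are.

*A plant driven by a large environment.* In the same coordinates, let $x=(x',x'')$ with $x'$ scalar, $R=\mathrm{diag}(r,R'')$, and
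$$f(x,u)=\big(g(x,u),\,R''\Phi(x'')\big).$$
Here $|g|\le1$ is arbitrary and $\Phi$ preserves the standard Gaussian law. Under every policy, $x_t''$ is standard Gaussian. Given $x_t''$, the density of $x_t'$ relative to $\mathcal N(0,1)$ is at most $(1-r^2)^{-1/2}e^{1/(2r^2)}$. For uniformly sampled inputs, Assumption 3 holds with $C$ equal to $|U|$ times this number.

In the last two examples, the pointwise density ratio required by Xie and Jiang (2021) is infinite.

## 7. Conclusion

Under known Gaussian noise and Gaussian coverage, an informative noise-free regressor suffices to solve the Bellman regression of an arbitrary nonlinear system with bounded features. The worst-case loss relative to the parametric rate is subpolynomial and unavoidable, and we determined it up to a constant in the exponent. Under concentrability and realizability, the same instruments give polynomial guarantees for NPG and GNM from one dataset.

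The results are statistical, and we make no claim of computational efficiency. The lower bounds concern the regression problem, so the optimal subpolynomial factor for control remains open. Unknown noise covariances and unbounded features are also not covered.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

For the spectral filter, take $m(\lambda)=e^{r\lambda}$ for $\lambda\le2\ln(1/\tau)$ and $m(\lambda)=0$ otherwise.

For the averaging filter, we combine duality with analytic continuation, as in Polyanskiy et al. (2017). Set $b:=r+1/2$. Let $\mathcal E$ be the convex set of finite real sums
$$G(z)=\sum_jc_je^{-\lambda_jz},\qquad\lambda_j\ge0,\quad\sum_j|c_j|\le1.$$
Each $G\in\mathcal E$ is bounded by one on $\mathrm{Re}\,z\ge0$ and is continuous on the compact interval $[b,\infty]$. Put $\eta(G):=\max_{[b,\infty]}|G|$.

On $\Omega:=\{\mathrm{Re}\,z>0\}\setminus[b,\infty)$, the function $h(z):=\frac2\pi\mathrm{Re}\arcsin(z/b)$ is bounded and harmonic. It equals zero on the imaginary axis and one on the slit. For $G\not\equiv0$, the function $\ln|G|-h\ln\eta(G)$ is subharmonic, bounded above, and has nonpositive upper limit at every finite boundary point. The extended maximum principle [Ransford (1995)] makes it nonpositive on $\Omega$. Therefore
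$$|G(1/2)|\le\eta(G)^\beta,\qquad\beta:=\frac2\pi\arcsin\frac1{1+2r}.$$

Let $M:=\tau^{1-1/\beta}$. The signed measures $\kappa$ on $[b,\infty]$ with total variation norm at most $M$ form a weak-* compact convex set. The objective below is affine and continuous in each argument, so the minimax theorem [Sion (1958)] gives
$$\min_\kappa\sup_{G\in\mathcal E}\Big[G(\tfrac12)-\int G\,d\kappa\Big]=\sup_{G\in\mathcal E}\big[G(\tfrac12)-M\eta(G)\big]\le\sup_{0\le t\le1}\big(t-Mt^{1/\beta}\big)\le\tau.$$
The last step holds because $t\le Mt^{1/\beta}$ whenever $t\ge\tau$.

Take a minimizer $\kappa$ and set $\mathcal D:=\int T_{z-b}\,\kappa(dz)$. Choosing $G(z)=\pm e^{-\lambda z}$ gives (5). Since each $T_{z-b}$ is a contraction, both norms of $\mathcal D$ are at most $M$. Finally, with $a:=1/(1+2r)$,
$$\frac1\beta-1=\frac{\arccos a}{\arcsin a}\le\frac\pi2\,\frac{\sqrt{1-a^2}}a=\pi\sqrt{r+r^2}\le4.5\max\{\sqrt r,r\}.\qquad∎$$

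### A.2 Proof of Theorem 1

By Lemma 3, the filter norms are at most $M_1:=e^{2sL}$ and $M_2:=e^{4.5\ell/s}$. Their product $M$ satisfies $M^2=e^{13\sqrt{\ell L}}$.

By (6), $\mathbb E[X\mid x,u]=\Gamma+b_1$ and $\mathbb E[Z\mid x,u]=\Gamma+b_2$, where
$$\|b_1\|_\nu\le\frac{\alpha\epsilon}{20},\qquad\|b_2\|_\nu\le\frac\alpha{20}.$$
Define $W:=\mathbb E[ZX^\top]$ and $v:=\mathbb E[Z(c-X^\top\xi)]$. Conditional independence, (2), and $\|\Gamma\|\le2$ give
$$\|W-\mathbb E[\Gamma\Gamma^\top]\|\le2\|b_1\|_\nu+2\|b_2\|_\nu+\|b_1\|_\nu\|b_2\|_\nu\le\frac\alpha4,$$
$$\|v\|=\big\|\mathbb E[(\Gamma+b_2)b_1^\top\xi]\big\|\le\frac{\alpha\epsilon}4.$$

Next, $\|Z\|\le2M_2$ pointwise. The law of $y_1$ is at most $C\mathcal G$, and
$$c-X^\top\xi=(\mathcal D_1\psi(y_1)-P\psi)^\top\xi.$$
Hence both $X$ and $c-X^\top\xi$ have second moment at most $(1+\sqrt CM_1)^2\le4CM_1^2$. The sample means $\hat W$ and $\hat v$ therefore satisfy
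$$\mathbb E\|\hat W-W\|_F^2\le\frac{16CM^2}N,\qquad\mathbb E\|\hat v-v\|^2\le\frac{16CM^2}N.$$

By Markov's inequality and (7), both deviations are at most $\alpha\epsilon/4$ with probability at least $1-\delta$. On this event, the smallest singular value of $\hat W$ is at least $\alpha/2$ and $\|\hat v\|\le\alpha\epsilon/2$. The result follows from $\hat\xi-\xi=\hat W^{-1}\hat v$. ∎

### A.3 Proof of Theorem 2

We first record a standard random-assignment reduction, of the kind used by Foster et al. (2022).

*Reduction.* Let $\mathsf p$ be a discrete law on $\mathbb R^{n_x}$. Partition the state space into $K$ cells of equal $\mathcal G$-probability. Let $f$ be constant on each cell and independent of $u$, with values drawn independently from $\mathsf p$.

Two sampled states share a cell with probability at most $N^2/K$. As $K\to\infty$, the law of the dataset, averaged over $f$, therefore converges in total variation to that of independent triples in which $x_+\sim\mathsf p*\mathcal N(0,\Sigma_w)$ is independent of $(x,u)$.

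For a realized $f$, the law of $f(x,u)$ is the empirical law $\mathsf p_K$ of the $K$ draws. The strong law and Scheffé's lemma give
$$\sum_z|\mathsf p_K(z)-\mathsf p(z)|\,F(z)\to0\quad\text{a.s.}\tag{A.1}$$
for every $\mathsf p$-integrable $F\ge0$.

*Construction.* Set $a:=\sqrt{5\alpha}$ and $a':=3\epsilon a$. Define $\omega,\omega'>0$ by $a=e^{-\omega^2/2}$ and $a'=e^{-\omega'^2/2}$, and put $\theta:=\omega+\omega'$. Then $\omega\ge1.7$ and $\theta^2\ge20$. Choose
$$\Sigma_w=1,\quad\Sigma_x=2+2\theta^2,\quad c=\tfrac12,\quad\phi=\begin{bmatrix}1\\0\end{bmatrix},\quad\psi(y)=\frac1{\sqrt2}\begin{bmatrix}\cos\omega'y\\\cos\omega y\end{bmatrix}.$$
Let $\mathsf p_\pm$ have weights proportional to $e^{-z^2/(2\theta^2)}$ on the set $\{z:\cos\theta z=\pm1\}$. On this set, $\cos\omega'z=\pm\cos\omega z$. When $f(x,u)=z$, we thus have
$$\Gamma=\Big[1\mp\frac{a'}{\sqrt2}\cos\omega z,\ \ -\frac a{\sqrt2}\cos\omega z\Big]^\top.$$
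Equation (2) holds exactly with $\xi_\pm=\frac12[1,\mp3\epsilon]^\top$. These vectors have norm at most one and are $3\epsilon$ apart.

*Informativity.* Poisson summation gives
$$\mathbb E_{\mathsf p_\pm}\cos tz=\frac{\sum_{k\in\mathbb Z}(\pm1)^ke^{-\theta^2(t+k\theta)^2/2}}{\sum_{k\in\mathbb Z}(\pm1)^ke^{-k^2\theta^4/2}}.$$
We have $\theta\omega\ge7$ and $\theta(\omega'-\omega)=2\ln\frac1{3\epsilon}\ge4.6$. Thus $t=\omega$ and $t=2\omega$ are at distance at least $4.6/\theta$ from $\theta\mathbb Z$, and both expectations have absolute value below $10^{-3}$. It follows that $\mathrm{Var}(\cos\omega z)\ge0.49$.

The matrix $\mathbb E[\Gamma\Gamma^\top]$ has determinant $\frac{a^2}2\mathrm{Var}(\cos\omega z)$ and trace at most $1.1$. Its smallest eigenvalue is at least the ratio of these, which exceeds $1.1\alpha$.

*Coverage.* Let $g$ be the density of $\mathcal N(0,1+\theta^2)$, and set
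$$q:=\exp\Big(-\frac{\theta^4}{2(1+\theta^2)}\Big)\le e^{(1-\theta^2)/2}.$$
Poisson summation shows that $\mathsf p_\pm*\mathcal N(0,1)$ has density
$$p_\pm(y)=g(y)\,\frac{1+2\sum_{k\ge1}(\pm1)^kq^{k^2}\cos\frac{k\theta^3y}{1+\theta^2}}{1+2\sum_{k\ge1}(\pm1)^ke^{-k^2\theta^4/2}}.$$
Hence $|p_\pm/g-1|\le3q$. The density of this law relative to $\mathcal G$ is at most $\sqrt2(1+3q)<3/2$.

The density of $\mathcal N(z,1)$ relative to $\mathcal G$ has supremum
$$F(z)=\sqrt{\Sigma_x}\,e^{z^2/(2(\Sigma_x-1))},$$
which is $\mathsf p_\pm$-integrable. By (A.1), the random system satisfies Assumption 1 and Assumption 2 with $C=2$, with probability tending to one as $K\to\infty$.

*Testing.* An estimator as in the theorem identifies the sign with probability at least $3/4$. Letting $K\to\infty$, this forces $\mathrm{TV}(p_+^{\otimes N},p_-^{\otimes N})\ge1/2$.

On the other hand, $\mathrm{KL}(p_\pm\|g)\le\chi^2(p_\pm\|g)\le9q^2$. Pinsker's inequality and the triangle inequality bound the same distance by $\sqrt{18Nq^2}$. Therefore
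$$N\ge\frac1{72q^2}\ge\frac{e^{\theta^2}}{200}=\frac{e^{2\omega\omega'}}{45000\,\alpha^2\epsilon^2},$$
which is (8). ∎

### A.4 Proof of Proposition 1

Let $n_x=2m$ with $m\ge8$, $\Sigma_w=I$ and $\Sigma_x=2I$. Divide the coordinates into two blocks of size $m$, and let $\chi_i(y)$ be the product of the signs in block $i$. Choose
$$\phi=\tfrac1{\sqrt2}[1,1]^\top,\qquad\psi=\tfrac1{\sqrt2}[\chi_1,\chi_2]^\top,\qquad c=\tfrac1{\sqrt2}.$$
Define $a>0$ by $\mathbb P(\mathcal N(0,1)>a)=1/m$. Under $\mathsf p_0$, the coordinates are independent and uniform on $\{\pm a\}$. For $i\in\{1,2\}$, obtain $\mathsf p_i$ by setting one uniformly chosen coordinate of block $i$ to zero.

Under $\mathsf p_i$, we have $P\chi_i=0$, so (2) holds with $\xi$ equal to the $i$-th unit vector. The other parity has conditional mean $\pm\beta$ with equal probability, where $\beta=(1-2/m)^m\in[0.1,0.14]$. Thus $\mathbb E[\Gamma\Gamma^\top]$ has determinant $\beta^2/4$ and trace $1+\beta^2/2$. Its smallest eigenvalue exceeds $1/500$.

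The likelihood ratio of $x_+$ under $\mathsf p_i$ against $\mathsf p_0$ is
$$\Lambda=\frac1m\sum_{j\in\text{block }i}h(x_{+,j}),\qquad h(y):=\frac{e^{a^2/2}}{\cosh(ay)}.$$
Split $h$ at $|y|=t$. Under $\mathsf p_0$, the inner part has mean $\mathbb P(|\mathcal N(0,1)|\le t)\le t$. The outer part has mean at most one and is bounded by $2e^{a^2/2-at}$. Using independence and $1/m\le\frac12e^{-a^2/2}$, we obtain
$$\mathbb E|\Lambda-1|\le2t+e^{-at/2}.$$
With $t=a^{-1/2}$, this tends to zero as $m\to\infty$.

For any fixed $N$, the reduction of Appendix A.3 therefore makes the two cases asymptotically indistinguishable. Their parameters are $\sqrt2$ apart. ∎

### A.5 Proof of Theorem 3

*Informativity.* Set $\alpha:=1/(CH^2)$. We claim that all bounded $Q,Q'$ satisfy
$$\sqrt\alpha\,\rho(Q,Q')\le\|r_Q-r_{Q'}\|_\nu\le2\sqrt C\,\rho(Q,Q').\tag{A.2}$$
Let $\Delta:=\max_u|Q-Q'|$, so that $|V_Q-V_{Q'}|\le\Delta$. The upper bound follows from $\|P\Delta\|_\nu\le\sqrt C\|\Delta\|_{\mathcal G}$.

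For the lower bound, use $|Q-Q'|\le|r_Q-r_{Q'}|+\gamma P\Delta$. Iterating along a policy that attains the maximum in $\Delta$ gives
$$\Delta(x)\le\sum_{t\ge0}\gamma^t\,\mathbb E\big[|r_Q-r_{Q'}|(x_t,u_t)\,\big|\,x_0=x\big].$$
The inequalities of Minkowski and Jensen, with Assumption 3, yield $\|\Delta\|_{\mathcal G}\le H\sqrt C\|r_Q-r_{Q'}\|_\nu$.

*Expected scores.* Let $Q^\circ$ attain the minimum in (9). Fix $Q\in\mathcal Q$ with $\rho:=\rho(Q,Q^\circ)>\epsilon_0$, and put $g:=r_Q-r_{Q^\circ}$. Write the conditional means of $X_Q$, $X_{Q^\circ}$ and $Z_{Q,Q^\circ}$ given $(x,u)$ as $g+b$, $b^\circ$ and $g+b'$, respectively. By (6), (9) and (A.2),
$$\|b\|_\nu,\ \|b^\circ\|_\nu\le\sqrt CHe^{-L_0}+\|r_{Q^\circ}\|_\nu\le\frac{\alpha\epsilon_0}{9\sqrt C}\le\frac{\|g\|_\nu}8,$$
$$\|b'\|_\nu\le\sqrt Ce^{-\ell_0}\rho\le\frac{\|g\|_\nu}8.$$
Conditional independence and $Z_{Q^\circ,Q}=-Z_{Q,Q^\circ}$ now give
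$$\mathbb ES(Q,Q^\circ)\ge\Big(1-\frac14-\frac1{64}\Big)\|g\|_\nu^2\ge0.7\,\alpha\rho^2,$$
$$\mathbb ES(Q^\circ,Q)\le\frac{\alpha\epsilon_0}{9\sqrt C}\cdot\frac98\cdot2\sqrt C\rho\le0.25\,\alpha\rho^2.$$

*Concentration.* The filter norms are at most $M_1:=e^{4.5\sqrt sL_0}$ and $M_2:=e^{4.5\ell_0/s}$. Their product $M$ satisfies $M^2=\exp(18\ell_0^{1/3}L_0^{2/3})$. For both statistics,
$$|X|\le2HM_1,\qquad|Z|\le2HM_2,\qquad\mathbb EZ^2\le4CM_2^2\rho^2.$$
Each summand is thus bounded by $4H^2M$ and has variance at most $16CH^2M^2\rho^2$. By Bernstein's inequality, each statistic deviates from its mean by more than $\alpha\rho^2/5$ with probability at most
$$2\exp\Big(-\frac{N\alpha^2\rho^2}{850\,CH^2M^2}\Big)\le2e^{-N/N_0}.$$

A union bound over at most $2|\mathcal Q|$ statistics shows that, with probability at least $1-\delta$, no such deviation occurs. The min–max objective is then at most $0.45\alpha$ at $Q^\circ$. It is at least $0.5\alpha$ at every $Q$ with $\rho(Q,Q^\circ)>\epsilon_0$. Hence $\rho(\hat Q,Q^\circ)\le\epsilon_0$, and (9) completes the proof. ∎

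### A.6 Proof of Theorem 4

The policy $\pi_i$ is a fixed function of $(\hat Q_0,\dots,\hat Q_{i-1})\in\mathcal Q^i$. All evaluated policies therefore belong to a data-independent set of size at most $n|\mathcal Q|^{n-1}$. By Theorem 3 and a union bound, with probability at least $1-\delta$,
$$\rho(\hat Q_i,Q^{\pi_i})\le2\epsilon_0\qquad\text{for all }i<n.$$
This accounts for the reuse of the dataset.

Both updates satisfy
$$\sum_u\pi_{i+1}(u|x)\hat Q_i(x,u)\le\min_u\hat Q_i(x,u)+\epsilon_0.\tag{A.3}$$
For GNM this is immediate. For NPG, $\pi_{i+1}(\cdot|x)$ minimizes
$$p\mapsto\langle p,\hat Q_i(x,\cdot)\rangle+\eta_i^{-1}\mathrm{KL}\big(p\,\|\,\pi_i(\cdot|x)\big).$$
Comparing with a greedy point mass and using $\pi_i(u|x)\ge|U|^{-1}e^{-H\sum_{j<i}\eta_j}$ gives (A.3).

The remaining step is the error propagation argument of Munos (2003). Let $V_i$, $P_i$ and $\mathcal T_i$ be the value function, state transition operator and Bellman operator of $\pi_i$. The subscript $*$ refers to an optimal policy. Set
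$$\zeta_i:=2\max_u|\hat Q_i-Q^{\pi_i}|+\epsilon_0,$$
so that $\|\zeta_i\|_{\mathcal G}\le5\epsilon_0$. By (A.3), $\mathcal T_{i+1}V_i\le\min\{V_i,\mathcal T_*V_i\}+\zeta_i$. This gives $V_{i+1}-V_i\le(I-\gamma P_{i+1})^{-1}\zeta_i$, and hence
$$\begin{aligned}V_{i+1}-V_*&=\gamma P_{i+1}(V_{i+1}-V_i)+(\mathcal T_{i+1}V_i-\mathcal T_*V_i)+\gamma P_*(V_i-V_*)\\&\le(I-\gamma P_{i+1})^{-1}\zeta_i+\gamma P_*(V_i-V_*).\end{aligned}$$

Unroll this inequality and integrate against $\mathcal G$. Each error term is the expectation of some $\zeta_i(x_t)$ under a nonstationary policy, so it is at most $5\sqrt C\epsilon_0$ by Assumption 3. The weights sum to at most $H^2$. Therefore
$$J(\pi_n)-J^*\le\gamma^nH+5H^2\sqrt C\,\epsilon_0\le\epsilon.$$

For the second statement, Theorem 3 gives $\rho(\hat Q,Q^*)\le2\epsilon_0$ with probability at least $1-\delta$. Greediness implies $Q^*(x,\hat\pi(x))-V_*(x)\le2\max_u|\hat Q-Q^*|(x,u)$. Telescoping along $\hat\pi$ yields
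$$J(\hat\pi)-J^*=\sum_{t\ge0}\gamma^t\,\mathbb E^{\hat\pi}\big[Q^*(x_t,u_t)-V_*(x_t)\big]\le4H\sqrt C\,\epsilon_0\le\epsilon.\qquad∎$$
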